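\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\avg}[1]{\overline{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Decentralized Multicast Control with Polynomial Per-Slot Complexity and Polynomial Long-Run Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GDCNC algorithm of Cai, Llorca, Tulino and Molisch is a decentralized, throughput- and cost-optimal policy for multicast traffic. For $D$ destinations it keeps $2^D$ queues per node and compares about $3^D$ duplication choices per link and slot. We give a decentralized policy with the same $[\mathcal O(V),\mathcal O(1/V)]$ backlog-cost tradeoff whose per-slot computation, memory and long-run backlog are all polynomial. The result covers their basic model (fixed capacities, linear costs, bounded i.i.d.\ arrivals) on any directed network, provided that nodes share a clock and know the network size and the arrival bound. The guarantees hold after a settling time of $2^D$ times a polynomial, which cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In contrast, we prove that the average backlog of GDCNC is $\Omega(2^DV)$ for large $V$ whenever link costs and traffic are positive and $D\ge2$. We also prove that on some networks, any fixed set of duplication choices supporting nearly the whole stability region has size $(3-o(1))^D$. Finally, when each node has equal incoming and outgoing capacity, a variant of our policy has polynomial expected backlog at all times.
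\end{abstract}

\begin{IEEEkeywords}
Multicast, routing, distributed control, cost optimal control, delay, complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nteractive} video, online gaming and industrial automation all deliver one data stream to many receivers. A network serves such traffic efficiently by duplicating packets en route, so that a link shared by several receivers carries each packet once. Cai, Llorca, Tulino and Molisch \cite{cai} turned this idea into a decentralized policy, GDCNC, which queues each packet by the set of destinations it has yet to reach. Their main result \cite[Theorem 2]{cai} bounds the time-average backlog and cost by
\begin{equation}\label{eq:old}
\avg{\E{\|\bm Q(t)\|_1}}\le\frac{nB}{\epsilon}+\frac{h^\star(\lam+\epsilon\one)-h^\star(\lam)}{\epsilon}V,\qquad
\avg{\E{h(t)}}\le h^\star(\lam)+\frac{nB}{V}.
\end{equation}
Here $n$ is the number of nodes, $V$ is a control parameter, $\lam$ is the arrival rate vector, $\lam+\epsilon\one$ lies in the stability region, and $h^\star$ is the minimum cost. The constant $B$ depends on node degrees, capacities and arrivals.

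When the number $D$ of destinations is large, two problems remain:
\begin{itemize}
\item {\bf\em complexity:} GDCNC uses $2^D$ queues per node and about $3^D$ duplication choices per link. Its polynomial variant, GDCNC-R, has no performance guarantee.
\item {\bf\em backlog:} the proof of \eqref{eq:old} adds the slack $\epsilon$ to every one of these queues, so the bound contains a hidden factor that is exponential in $D$.
\end{itemize}
This paper solves both problems for the packet routing model in which \eqref{eq:old} is stated.

\subsection{Related Work}

GDCNC builds on back-pressure \cite{te} and Lyapunov drift-plus-penalty control \cite{neely}. The dependence of backlog on $V$ can be reduced when the Lagrange multiplier is unique \cite{hn,hlh}. Those methods retain the queues and the max-weight step, so they do not address the dependence on $D$. Network coding makes multicast optimization tractable \cite{lun,hv}, but it is outside the model of \cite{cai}.

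{\em Tree-based policies} send packets on Steiner trees of minimum price. UMW \cite{umw} and UCNC \cite{ucnc} are throughput-optimal, and Li et al.\ \cite{dag} show, for service graphs, that such routes may be recomputed only once per frame. These policies use global information, do not minimize cost, and guarantee rate stability of the physical queues. Zheng, Cho and Xia obtain a fraction of the stability region from approximate Steiner trees \cite{zcx1}, and use column generation to compute trees less often \cite{zcx2}.

{\em Spreading a hard computation over time} is an established idea in link scheduling. Pick-and-compare \cite{tas} retains throughput optimality, but its delay bound grows with the time needed to guess an optimal schedule. Shah, Tse and Tsitsiklis \cite{stt} prove, under complexity assumptions, that high throughput, low complexity and low delay at all times are incompatible in general. Lee et al.\ \cite{lee} obtain low steady-state delay after a long transient, and Promponas et al.\ \cite{syl} separate the learning of a service rate from scheduling. We use the same separation. To our knowledge, no earlier uncoded multicast policy has been shown to combine throughput and cost optimality with polynomial per-slot complexity and polynomial backlog.

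\subsection{Contributions}

We propose {\em paced tree control} (PTC). Packets follow a small set of trees at regulated rates, while a background procedure computes the next set through messages between neighbors. Our contributions are as follows:
\begin{enumerate}
\item We prove that PTC attains both bounds in \eqref{eq:old} with slack required only at the sources, up to an additive polynomial backlog term that does not depend on $V$ or $\epsilon$. The constant $nB$ is replaced by a smaller one that depends only on the arrivals (Theorem \ref{thm:main}).
\item We show that PTC needs polynomial per-slot computation and memory. It settles within $2^D$ times a polynomial number of slots, and no policy of polynomial complexity can settle in polynomial time on all networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Propositions \ref{prop:cx} and \ref{prop:hard}).
\item We prove that GDCNC has exponential backlog when link costs are positive and $V$ is large. We also prove that GDCNC-R can need exponentially many duplication trees to support $90\%$ of the stability region (Theorems \ref{thm:gdcnc} and \ref{thm:fixed}).
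\item We give a variant whose expected backlog is polynomial at all times on balanced networks, which include all networks with symmetric capacities (Theorem \ref{thm:bal}).
\end{enumerate}
Unlike GDCNC, PTC uses the slot index, the network size, the arrival bound and sample means of the arrivals. We do not treat the service-chain and wireless extensions of \cite{cai}. Our results are analytical, and the exponents in the settling time are large.

{\bf Organization:} Sections \ref{sec:model} and \ref{sec:region} give the model and its stability region. Section \ref{sec:queue} describes the queuing system, and Section \ref{sec:alg} presents PTC. Section \ref{sec:lower} gives the lower bounds, Section \ref{sec:ext} treats balanced networks, and Section \ref{sec:end} concludes. Full proofs are in the appendices.

{\bf Notation:} Vector inequalities are entrywise, $\one$ is an all-ones vector, and $\mathbb I\{\cdot\}$ is an indicator. We write $\avg{z(t)}=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}z(\tau)$. For link weights $\bm c$ and a link set $T$, $c(T)=\sum_{\ell\in T}c_\ell$. Constants in $\mathcal O(1)$ exponents are absolute.

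\section{System Model}\label{sec:model}

\subsection{Network Model}

The network is a simple, weakly connected directed graph $(\mathcal V,\mathcal E)$ with nodes labeled $1,\dots,n$ and $m$ links. In each slot, link $\ell$ carries at most $C_\ell$ packets, where $C_\ell$ is a positive integer, at a cost of $e_\ell\ge0$ per packet. A packet that is received or arrives in one slot is available in the next. Packets are indivisible and are not coded. The network starts empty.

\subsection{Arrival Model}

Every packet must reach all $D$ nodes of a destination set $\mathcal D$. There are $S$ sources, none of them in $\mathcal D$. Source $i$ receives $a_i(t)\in\{0,\dots,A\}$ packets in slot $t$, where $A\ge1$. The vectors $\bm a(t)$ are i.i.d.\ over time with unknown mean $\lam$. From here on, $\lam$ and the vector $\one$ in $\lam+\epsilon\one$ are indexed by the sources.

\subsection{In-network Packet Duplication}

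As in \cite{cai}, the {\em status} $q\in\{0,1\}^D$ of a copy lists the destinations it must still reach. New packets have status $\one$. A transmission with {\em duplication choice} $(q,s)$, where $\bm 0\ne s\le q$, takes a copy of status $q$, sends a copy of status $s$, and leaves a copy of status $q-s$ behind. A destination removes itself from the status of each copy it receives, and copies of status $\bm0$ vanish. A packet is {\em finished} once it has reached all destinations.

\section{Policy Space and Network Stability Region}\label{sec:region}

\subsection{Policy Space}

A policy selects transmissions and duplication choices within the link capacities. Its cost in slot $t$ is $h(t)$, and its backlog $\|\bm Q(t)\|_1$ is the total number of stored copies. It is {\em stable} if $\avg{\E{\|\bm Q(t)\|_1}}<\infty$.

We call a policy {\em decentralized} if each node uses only its own arrivals and queues, the parameters of its incident links, and control messages from nodes with which it shares a link. As in \cite{cai}, control messages do not consume data capacity. Nodes know $n$, $A$, $\mathcal D$ and the slot index. They are not given the topology or $\lam$.

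\subsection{Multicast Network Stability Region}

\begin{definition}
A {\em routing tree} of source $i$ is a tree directed away from $i$ that contains $\mathcal D$ and whose leaves lie in $\mathcal D$. A {\em packing} $\bm x$ assigns a rate $x_T\ge0$ to each routing tree. Its rate $r_i(\bm x)$ is the total rate of the trees of source $i$, and its load on link $\ell$ is $f_\ell(\bm x)=\sum_{T\ni\ell}x_T$.
\end{definition}

The stability region and minimum cost of \cite[Theorem 1]{cai} have the familiar tree form (cf.\ \cite{umw,ucnc}):
\begin{equation}\label{eq:lp}
\Lambda=\{\bm r(\bm x):\bm f(\bm x)\le\bm C\},\qquad
h^\star(\lam)=\min\{\ip{\bm e}{\bm f(\bm x)}:\bm r(\bm x)=\lam,\ \bm f(\bm x)\le\bm C\}.
\end{equation}
To see this, note that the backlog falls by at most $\|\bm C\|_1$ per slot, so a stable policy has $\E{\|\bm Q(t)\|_1}=o(t)$. The links crossed by a finished packet contain a routing tree. Limit points of the expected rates at which these trees occur are packings with $\bm r=\lam$ and $\bm f\le\bm C$. Hence every stable policy satisfies
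\begin{equation}\label{eq:nec}
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\E{h(\tau)}\ge h^\star(\lam).
\end{equation}
Conversely, the next section realizes every routing tree by duplication choices. By \eqref{eq:lp}, $h^\star$ is nondecreasing on $\Lambda$ and at most $\ip{\bm e}{\bm C}$.

\section{Problem Formulation}\label{sec:queue}

\subsection{Queuing System}

Time is divided into phases $k=1,2,\dots$. Phase $k$ starts in slot $t_k$ and lasts $L_k=L2^{bk}$ slots. Here $b\ge5$ is an absolute integer constant and $L\ge n^b$; both are fixed in Section \ref{sec:alg}. Each phase follows a {\em plan}, which is a packing with at most $m$ trees per source. The plan of phase 1 is zero. The plan of phase $k+1$ must satisfy $\bm f(\bm x)\le(1-2^{-k})\bm C$.

\subsubsection{Buffers}
For each tree $T$ of the plan, order the outgoing links of $T$ at every node. Each link $\ell=(i,j)\in T$ has a buffer at $i$. The status of its copies consists of the destinations reached through $\ell$ or through a later outgoing link of $i$. When a copy is served, the destinations reached through $\ell$ travel to $j$ and enter the first buffer of $T$ there, if there is one. The remaining destinations move to the next buffer of $T$ at $i$. This is one duplication choice. Each buffer is fed by exactly one other buffer, except that the first buffer at the source is fed by an {\em admission queue} $Y_i$, which holds new arrivals.

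\subsubsection{Queuing Dynamics}
We use Tijdeman's theorem \cite{tij}. Given nonnegative weights $\alpha_1,\dots,\alpha_J$ with sum one, a sequence of indices can be generated with $\mathcal O(J)$ operations per term so that the number of occurrences of $j$ among the first $u$ terms is always within 1 of $\alpha_ju$. Among any $u$ consecutive terms it is therefore within 2. The following rules restart their sequences in each phase.
\begin{itemize}
\item {\em Admission.} Let $r_i(t)$ be the rate of source $i$ in the plan of slot $t$. The source releases up to $\lfloor\sum_{\tau\le t}r_i(\tau)\rfloor-\lfloor\sum_{\tau<t}r_i(\tau)\rfloor$ packets from $Y_i$, as many as are available. It assigns released packets to trees by the sequence with weights $x_T/r_i(t)$.
\item {\em Forwarding.} Link $\ell$ has $C_\ell$ turns per slot. It assigns them by the sequence with weight $x_T/C_\ell$ for each $T\ni\ell$ and the remaining weight for {\em spare} turns. A turn of $T$ serves one copy from the buffer of $T$, if present. A spare turn serves one copy left over from an earlier phase, if present. Leftover copies stay on their old trees.
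\end{itemize}

\begin{lemma}\label{lem:buf}
On every sample path, the buffers hold at most $(D+1)(\|\bm C\|_1+5nmS)$ copies in total. Copies left over from one phase depart during the next.
\end{lemma}
\begin{IEEEproof}
Each buffer is filled and served at the same rate, up to a constant discrepancy. See Appendix \ref{app:buf}.
\end{IEEEproof}

\subsection{Problem Formulation}

By Lemma \ref{lem:buf}, only the admission queues can be long. It remains to compute plans whose rates exceed $\lam$ by enough to keep these queues short, and whose cost is close to $h^\star(\lam)$. This must be done in a decentralized way and without storing a table indexed by statuses.

\section{Paced Tree Control Algorithm}\label{sec:alg}

\subsection{Lyapunov Drift-plus-Penalty}

During phase $k$, the nodes run a virtual drift-plus-penalty iteration with step size $\gamma=2^{-k}$. Each link keeps a price $p_\ell$, and the Lyapunov function is $\|\bm p\|_2^2/(2\gamma)$. In each round, source $i$ finds its lightest tree under the rounded weights $Ve_\ell+p_\ell$. If this tree has weight $w_i$, the source requests its estimated arrival rate plus a surplus
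\begin{equation}\label{eq:eta}
\eta_i=\min\{A,\theta/w_i\},\qquad\theta=A^2/3,
\end{equation}
with $\eta_i=A$ when $w_i=0$. This is the logarithmic-utility response of \cite{kelly}, applied to the surplus. The inequality $\eta_iw_i\le\theta$ will control the cost, and $\theta/\eta_i\le w_i+A$ will control the backlog.

\subsection{Paced Tree Control}

PTC consists of the queuing rules above and Algorithm \ref{alg:ptc}. Its parameters are $V>0$ and an integer {\em work budget} $W\in[1,2^D]$.

\begin{algorithm}[ht]
\caption{PTC planning in phase $k$}\label{alg:ptc}
\begin{algorithmic}[1]
\STATE Set $\gamma=2^{-k}$, $\bm p=\bm0$ and $\bar{\bm x}=\bm0$. Let $\hat\lambda_i$ be the mean of $a_i(\tau)$ over $\tau<t_k$ (zero if $k=1$).
\FOR{$\gamma^{-3}$ rounds}
\STATE Each link sets $c_\ell=\min\{\lceil(Ve_\ell+p_\ell)/\gamma\rceil,\gamma^{-4}\}$.
\STATE Each source finds a routing tree $T_i$ minimizing $c(T_i)$ and sets $w_i=\gamma c(T_i)$.
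\STATE Each source computes $\eta_i$ by \eqref{eq:eta} and announces $y_i=\gamma\lfloor(\hat\lambda_i+\eta_i)/\gamma\rfloor$ along $T_i$.
\STATE Each link sets $g_\ell=\sum_{i:\ell\in T_i}y_i$ and $p_\ell\leftarrow\max\{0,p_\ell+\gamma(g_\ell-C_\ell)\}$.
\STATE Each source adds $T_i$ to $\bar{\bm x}$ with rate $\gamma^3y_i$ and compresses its list of trees.
\ENDFOR
\STATE The plan of phase $k+1$ is $x_T=(1-\gamma)\,\bar x_T\min\{1,\min_{\ell\in T}C_\ell/f_\ell(\bar{\bm x})\}$.
\end{algorithmic}
\end{algorithm}

Compression is a Carath\'eodory reduction. It leaves at most $m$ trees per source and changes neither $\bm r(\bar{\bm x})$ nor $\bm f(\bar{\bm x})$. The tree search is a distributed form of the polynomial-space Steiner tree methods of Nederlof \cite{ned} and Lokshtanov and Nederlof \cite{ln}. Appendix \ref{app:cx} specifies both procedures and shows that Algorithm \ref{alg:ptc} takes at most $\lceil2^D/W\rceil(n2^k)^b$ slots for an absolute constant $b\ge5$. We use this $b$ and set $L=\lceil2^D/W\rceil n^b$.

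\subsection{Performance Analysis}

\subsubsection{Delay-Cost Tradeoff}
Define
\begin{gather*}
B_0=SA^2/2,\qquad P=(D+1)(\|\bm C\|_1+5nmS)+4SA,\\
N=n+A+\|\bm C\|_1+\|\bm e\|_1+V+1/\epsilon .
\end{gather*}

\begin{theorem}\label{thm:main}
In the model of Sections \ref{sec:model} and \ref{sec:region}, let $\epsilon>0$ satisfy $\lam+\epsilon\one\in\Lambda$. There is a settling time $t^\star\le(2^D/W)N^{\mathcal O(1)}$ such that, for every $t\ge t^\star$, PTC satisfies
\begin{align}
\E{\|\bm Q(t)\|_1}&\le\frac{B_0}{\epsilon}+\frac{h^\star(\lam+\epsilon\one)-h^\star(\lam)}{\epsilon}V+P,\label{eq:backlog}\\
\frac1t\sum_{\tau<t}\E{h(\tau)}&\le h^\star(\lam)+\frac{B_0}{V}.\label{eq:cost}
\end{align}
In particular, the same bounds hold for $\avg{\E{\|\bm Q(t)\|_1}}$ and $\avg{\E{h(t)}}$.
\end{theorem}
\begin{IEEEproof}
A drift argument on the prices bounds both the cost of a plan and the sum of the reciprocals of its surpluses (Appendix \ref{app:plan}). Kingman's bound turns the latter into a bound on the admission queues (Appendix \ref{app:main}).
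\end{IEEEproof}

PTC does not use $\epsilon$, so it is throughput-optimal for each fixed $V$, and its cost approaches $h^\star(\lam)$ as $V\to\infty$. Since $B\ge A^2/2$ in \cite{cai}, we have $B_0\le nB$. Neither bound depends on $W$.

\subsubsection{Complexity Issues}
We count arithmetic operations and comparisons.

\begin{proposition}\label{prop:cx}
PTC is deterministic and decentralized. Planning uses $\mathcal O(W)$ operations and $\mathcal O(W)$ transmitted numbers per link and slot. Admission and forwarding use $\mathcal O(mS)$ operations per released packet or turn. Each link has at most $2mS$ buffers, and each node stores $Wn^{\mathcal O(1)}$ numbers. Apart from the inputs $Ve_\ell$, numbers in slot $t$ have length polynomial in $n$ and $\log(A\|\bm C\|_1(t+2))$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:cx}.
\end{IEEEproof}

With $W=1$, all per-slot resources are polynomial, and each link carries $\mathcal O(1)$ control numbers per slot. With $W=2^D$, the settling time is polynomial, and so is the expected backlog at all times. Planning then takes $\mathcal O(2^D)$ operations per link and slot, compared with $\mathcal O(3^D)$ in \cite{cai}. The next result, in the spirit of \cite{stt}, shows that we cannot expect both advantages at once.

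\begin{proposition}\label{prop:hard}
Suppose that some policy, possibly randomized or centralized, satisfies \eqref{eq:backlog} and \eqref{eq:cost} on every network with $t^\star\le N^{\mathcal O(1)}$, and that its first $t$ slots can be simulated in time $(Nt)^{\mathcal O(1)}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}
\begin{IEEEproof}
Such a policy would solve set cover. See Appendix \ref{app:lower}.
\end{IEEEproof}

We do not claim that the base 2 in $t^\star$ is optimal. The Set Cover Conjecture, which would have supported that claim, has recently been refuted \cite{cmz,kkn}.

\section{Limits of GDCNC and GDCNC-R}\label{sec:lower}

The results of this section use no complexity assumption.

\subsection{Backlog of GDCNC}

GDCNC keeps a queue $Q_i^{(q)}$ for every node and status, with $Q_i^{(\bm0)}=0$. Link $(i,j)$ gives its whole capacity to a choice that maximizes
\begin{equation}\label{eq:weight}
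Q_i^{(q)}(t)-Q_i^{(q-s)}(t)-Q_j^{(s)}(t)-Ve_{ij},
\end{equation}
and idles if the maximum is not positive. When $j$ is a destination, $Q_j^{(s)}$ denotes the queue that the copy actually joins, as the drift argument of \cite{cai} requires.

\begin{theorem}\label{thm:gdcnc}
Let $e_{\min}=\min_\ell e_\ell$ and $B_1=(2\|\bm C\|_1+SA)^2$. On every network, for every nonzero $\lam\in\Lambda$ and every tie-breaking rule, GDCNC satisfies
\[
\avg{\E{\|\bm Q(t)\|_1}}\ge2^{D-1}\Big[(D-1)e_{\min}V-\frac{B_1}{\|\lam\|_1}\Big].
\]
\end{theorem}
\begin{IEEEproof}
Some source queue must be about as long as the weight of a whole tree. Every way of splitting its packets must then be opposed by queues of comparable length. See Appendix \ref{app:lower}.
\end{IEEEproof}

\begin{remark}
Take the complete directed graph on one source and $D$ destinations, with unit costs and ample capacities. One more unit of traffic at any node costs at most $D$. If $\one$ is indexed by nodes, the coefficient of $V$ in \eqref{eq:old} is therefore at most $D(D+1)$, which is less than $2^{D-1}(D-1)$ for $D\ge4$. With that reading, the backlog bound in \eqref{eq:old} fails for GDCNC when $V$ is large. The proof in \cite[Appendix D]{cai} adds $\epsilon$ to every status queue, and this forces $\epsilon\le\|\bm C\|_1/(2^D-1)$. Theorem \ref{thm:main} needs no such slack.
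\end{remark}

\subsection{Fixed Sets of Duplication Choices}

GDCNC-R fixes $K$ duplication trees in advance, which allows at most $K(4D-3)$ duplication choices. Its performance loss is left open in \cite{cai}. Let $H_2$ denote the binary entropy function.

\begin{theorem}\label{thm:fixed}
For each $D\ge4$ there is a network with $\mathcal O(D)$ nodes, links and sources that has the following property. Let $0<\alpha<1/8$, and let $\Omega'$ be a set of duplication choices. If every $\lam\in(1-\alpha)\Lambda$ is stabilized by some policy that uses only $\Omega'$, then
\[
|\Omega'|\ge\tfrac12\big(3\cdot2^{-H_2(4\alpha)-4\alpha}\big)^{D-3}.
\]
\end{theorem}
\begin{IEEEproof}
Competing traffic can force any three-way partition of $D-3$ destinations. See Appendix \ref{app:lower}.
\end{IEEEproof}

The base exceeds $1.15$ at $\alpha=0.1$ and tends to 3 as $\alpha\to0$. The bound holds even if $\Omega'$ is chosen with full knowledge of the network. A small set of choices must therefore depend on the traffic, as it does in PTC.

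\section{Extension to Balanced Networks}\label{sec:ext}

A vector of link values is {\em balanced} if its incoming and outgoing sums agree at every node. The network is balanced if $\bm C$ is. It is {\em symmetric} if every link has a reverse link with the same capacity and cost. In balanced networks, duplication at relays is known to be unnecessary for maximum throughput \cite{bfj}. This permits a fast tree search through shortest paths, of the kind used for static tree packing in \cite{dualcoll}.

Let $M_i(\bm c)$ be the minimum weight of a spanning arborescence rooted at $i$ in the complete directed graph on $\{i\}\cup\mathcal D$, where arcs are weighted by shortest-path distances under $\bm c$. A routing tree of weight at most $M_i(\bm c)$ can be found in $n^{\mathcal O(1)}$ slots (Appendix \ref{app:bal}). The variant {\em PTC-B} has $W=1$ and uses this search in phases $k<D$. It uses the exact search in phases $k\ge D$, where $2^D\le2^k$. After increasing $b$, we can therefore take $L=n^b$.

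\begin{theorem}\label{thm:bal}
Let $\lam+\epsilon\one\in\Lambda$ with $\epsilon>0$. PTC-B has the complexity in Proposition \ref{prop:cx} with $W=1$, and the following guarantees.
\begin{enumerate}
\item[(i)] On every network, \eqref{eq:backlog} and \eqref{eq:cost} hold with $t^\star\le2^{\mathcal O(D)}N^{\mathcal O(1)}$.
\item[(ii)] On a balanced network, $\E{\|\bm Q(t)\|_1}\le N^{\mathcal O(1)}$ for all $t\ge0$.
\item[(iii)] On a symmetric network, $\frac1t\sum_{\tau<t}\E{h(\tau)}\le2h^\star(\lam)+B_0/V$ for all $t$ beyond a threshold of size $N^{\mathcal O(1)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The analysis of PTC uses the optimality of the search in a single inequality. Splitting off the relays yields a version of that inequality for the fast search. See Appendix \ref{app:bal}.
\end{IEEEproof}

\section{Conclusions}\label{sec:end}

For fixed capacities, linear costs and bounded i.i.d.\ arrivals, we showed that decentralized multicast control can be throughput- and cost-optimal with polynomial per-slot complexity and polynomial long-run backlog. The exponential dependence on the number of destinations is confined to the settling time. For GDCNC with positive link costs and large $V$, it persists in the long-run backlog. We leave open the best settling time on general networks and the extension to time-varying links and service chains.

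\appendices

\section{Proof of Lemma \ref{lem:buf}}\label{app:buf}

The buffers of a plan are empty when its phase begins. In any $u$ consecutive slots of the phase, source $i$ releases at most $ur_i+1$ packets, of which at most $ux_T+3$ go to tree $T$. In the same slots, each buffer of $T$ is offered between $ux_T-2$ and $ux_T+2$ turns. Thus each buffer of $T$ receives at most $ux_T+3$ copies. By the Lindley recursion, its content is at most
\[
\max_{u\ge1}\big[(ux_T+3)-((u-1)x_T-2)\big]=x_T+5.
\]
There are at most $mS$ trees, each with fewer than $n$ links. The buffers of the current plan therefore hold at most $\|\bm C\|_1+5nmS$ copies.

Assume inductively that the only leftovers at the start of phase $k+1$ come from the plan $\bm x$ of phase $k$. A copy has at most $D$ descendants at any one time, since their statuses are nonempty and disjoint. This gives the stated total.

Each leftover copy of $T$ causes at most one transmission on each link of $T$. Hence link $\ell$ must make at most $\sum_{T\ni\ell}n(x_T+5)\le6nmSC_\ell$ leftover transmissions. In any $u=9nmS2^k$ consecutive slots of phase $k+1$, it has at least $9nmSC_\ell-2>6nmSC_\ell$ spare turns. One of them finds no leftover copy, so no leftover copy waits more than $u$ slots in a buffer. A chain of successive buffers has length less than $n$. All leftovers therefore depart within $nu\le9n^52^k\le L_{k+1}$ slots.

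\section{Implementation and Proof of Proposition \ref{prop:cx}}\label{app:cx}

\subsection{Tree Search}

The weights $c_\ell$ are integers in $[0,M]$, where $M=\gamma^{-4}$. Fix a source $i$. A {\em scheme} at node $v$ is defined recursively as one of the following:
\begin{itemize}
\item a stop at $v$, allowed if $v\in\mathcal D$;
\item a link $(v,u)$ followed by a scheme at $u$;
\item an ordered pair of schemes at $v$.
\end{itemize}
A stop has height 1, and each of the other two steps adds 1 to the largest height of its parts. The weight of a scheme is the sum of its link weights, with multiplicity. Call a scheme at $i$ {\em complete} if it has height at most $2n$ and stops exactly once at each destination.

The links of a complete scheme contain a routing tree. Conversely, a routing tree gives a complete scheme of equal weight, with at most $n-1$ link steps and $D-1$ pairs. The two minimum weights are therefore equal.

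For $X\subseteq\mathcal D$, let $F^l_{v,j}(z;X)$ be the sum of $z^{\text{weight}}$ over schemes at $v$ that have height at most $l$ and exactly $j$ stops, all in $X$. Then $F^0_{v,j}=0$ and, for $1\le j\le D$,
\begin{equation}\label{eq:rec}
F^{l+1}_{v,j}=\mathbb I\{j=1,v\in X\}+\sum_{u:(v,u)\in\mathcal E}z^{c_{vu}}F^l_{u,j}+\sum_{j'=1}^{j-1}F^l_{v,j'}F^l_{v,j-j'}.
\end{equation}
By inclusion-exclusion, the coefficient $G_w$ of $z^w$ in
\[
G(z)=\sum_{X\subseteq\mathcal D}(-1)^{D-|X|}F^{2n}_{i,D}(z;X)
\]
is the number of complete schemes of weight $w$.

A complete scheme has at most $2nD$ steps and is determined by listing them in preorder. Hence $\deg G\le J=2nDM$, and $G_w\le(n+2)^{2nD}\le2^\beta$ with $\beta=2nD\lceil\log_2(n+2)\rceil$. So $G_w\ne0$ if and only if it is nonzero modulo one of the first $\beta$ primes greater than $J+1$. These primes have size $(nM)^{\mathcal O(1)}$. For such a prime $\pi$ and $0\le w\le J$,
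\[
G_w\equiv-\sum_{z=1}^{\pi-1}z^{-w}G(z)\pmod\pi,
\]
because $\sum_{z=1}^{\pi-1}z^j\equiv0$ unless $\pi-1$ divides $j$.

All nodes loop over $(w,\pi,z,X)$ in the same order, handling $W$ sets $X$ at a time and generating the primes by trial division. For each tuple they evaluate \eqref{eq:rec} modulo $\pi$, which takes $2n$ exchanges of $D$ residues per link. The source keeps a running sum and records the least $w$ with $G_w\ne0$. All other intermediate values are discarded.

To extract a tree, go through the ordered pairs of nodes. Disable the corresponding link, if it exists, and repeat the computation. The source floods one bit stating whether the minimum is unchanged, in which case the link stays disabled. The links remaining at the end contain an optimal tree $T$. They contain nothing else, because a link outside $T$ would have stayed disabled when it was tested.

With $\mathcal O(W)$ operations and numbers per link and slot, the search takes $\lceil2^D/W\rceil(nM)^{\mathcal O(1)}$ slots. Each node stores $\mathcal O(Wn^2)$ numbers.

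\subsection{Compression}

Each source keeps the incidence vectors $\one_T\in\mathbb R^m$ of its listed trees linearly independent. After appending a tree, it obtains the intersection sizes $|T\cap T'|$ by summing along the new tree toward the root. These numbers form the Gram matrix of the list.

If this matrix is singular, the source finds $\bm\zeta\ne\bm0$ with $\sum_T\zeta_T\one_T=\bm0$. Every tree has exactly one link into a given destination, so $\sum_T\zeta_T=0$. The source subtracts from its rates the largest multiple of $\bm\zeta$ that keeps them nonnegative, and deletes trees of rate zero. Loads and total rate are unchanged. The kernel was one-dimensional and a tree with $\zeta_T>0$ is deleted, so independence is restored. At most $m$ trees remain.

\subsection{Resource Count}

The sources take turns in the order of the node labels. The remaining steps of Algorithm \ref{alg:ptc} are local computations, or sums, minima and announcements along stored trees. Each step is allotted a worst-case number of slots that depends only on $n$, $D$, $W$ and $k$, so the nodes stay synchronized. The total is $\lceil2^D/W\rceil(n2^k)^{\mathcal O(1)}$ slots.

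A node stores its incident links in $\mathcal O(mS)$ trees, and a source also stores its Gram matrix. By Lemma \ref{lem:buf}, only two plans need buffers at any time. The cost of admission and forwarding is that of Tijdeman's rule.

Finally, the prices are multiples of $\gamma^2$ and are at most $2SA\gamma^{-2}$. The rates $\bar x_T$ of a source are the unique solution of a linear system with coefficients in $\{0,1\}$, whose right-hand sides are multiples of $\gamma^4$ in $[0,2A]$. Cramer's rule and $k=\mathcal O(\log(t+2))$ give the claimed lengths for these rates, and hence for the scaled rates and their sums.

\section{Quality of a Plan}\label{app:plan}

Write $U=[B_0+V(h^\star(\lam+\epsilon\one)-h^\star(\lam))]/\epsilon$.

\begin{lemma}\label{lem:plan}
There are $k_0\ge2$ and $\eta_0\in(0,A]$, with $2^{k_0}$ and $1/\eta_0$ at most $N^{\mathcal O(1)}$, such that the following holds. If $k\ge k_0$ and $|\hat\lambda_i-\lambda_i|\le\gamma$ for all $i$, then the plan $\bm x$ computed in phase $k$ satisfies
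\begin{equation}\label{eq:good}
r_i(\bm x)\ge\lambda_i+\eta_0\ \ \forall i,\qquad
\sum_i\frac{A^2}{4(r_i(\bm x)-\lambda_i)}\le U+SA,\qquad
\ip{\bm e}{\bm f(\bm x)}\le h^\star(\lam)+\frac{5B_0}{6V}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define
\[
\Gamma=\|\bm C\|_1+\tfrac12\sum_\ell(2SA+C_\ell)^2,\qquad
H=S\theta+V\ip{\bm e}{\bm C}+\Gamma,\qquad
\eta_0=\frac{0.9\,\theta}{2H/\epsilon+A}.
\]
Choose the least $k_0\ge2$ such that every $\gamma\le2^{-k_0}$ satisfies
\begin{gather*}
\gamma(V\|\bm e\|_1+2SA)\le1,\qquad\gamma\le\epsilon/10,\\
\gamma(\Gamma+2H/\epsilon)\le B_0/6,\qquad
2\gamma\big(1+A+A\sqrt{2H}\big)\le\eta_0/10.
\end{gather*}
Then $2^{k_0}$ and $1/\eta_0$ are at most $N^{\mathcal O(1)}$.

{\em One round.} Since $0\le y_i\le2A$, the prices never exceed $2SA\gamma^{-2}$. By the first condition on $\gamma$, the cap on $c_\ell$ has no effect, so $Ve_\ell+p_\ell\le\gamma c_\ell\le Ve_\ell+p_\ell+\gamma$. Let $\epsilon'\in\{0,\epsilon\}$, and let $\bm x'$ be an optimal packing for $\lam+\epsilon'\one$. Each $T_i$ has minimum weight, so
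\begin{equation}\label{eq:key}
\sum_i(\lambda_i+\epsilon')w_i\le\gamma\ip{\bm c}{\bm f(\bm x')}\le Vh^\star(\lam+\epsilon'\one)+\ip{\bm p}{\bm C}+\gamma\|\bm C\|_1.
\end{equation}
From $y_i\le\lambda_i+\gamma+\eta_i$ and $\eta_iw_i\le\theta$,
\[
\ip{V\bm e+\bm p}{\bm g}\le\sum_iy_iw_i\le\sum_i(\lambda_i+\gamma)w_i+S\theta.
\]
The updated prices $\bm p^+$ satisfy $\|\bm p^+\|_2^2\le\|\bm p\|_2^2+2\gamma\ip{\bm p}{\bm g-\bm C}+\gamma^2\|\bm g-\bm C\|_2^2$. Combining the three inequalities gives
\[
\frac{\|\bm p^+\|_2^2-\|\bm p\|_2^2}{2\gamma}+V\ip{\bm e}{\bm g}+(\epsilon'-\gamma)\sum_iw_i\le S\theta+Vh^\star(\lam+\epsilon'\one)+\gamma\Gamma.
\]

{\em All rounds.} Let $\bar w_i$ and $\bar\eta_i$ be averages over the $\gamma^{-3}$ rounds, let $\bar w=\sum_i\bar w_i$, and let $\bm p^{\rm end}$ be the final prices. The average of $\bm g$ is $\bm f(\bar{\bm x})$. Telescoping gives
\begin{equation}\label{eq:ldp}
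\frac{\gamma^2}{2}\|\bm p^{\rm end}\|_2^2+V\ip{\bm e}{\bm f(\bar{\bm x})}+(\epsilon'-\gamma)\bar w\le S\theta+Vh^\star(\lam+\epsilon'\one)+\gamma\Gamma\le H.
\end{equation}
With $\epsilon'=\epsilon$ we obtain $\bar w\le2H/\epsilon$ and $\gamma\|\bm p^{\rm end}\|_2\le\sqrt{2H}$.

{\em Rates.} The price update implies $\bm p^{\rm end}\ge\gamma^{-2}(\bm f(\bar{\bm x})-\bm C)$, so $f_\ell(\bar{\bm x})\le C_\ell+\gamma\sqrt{2H}$. Since $C_\ell\ge1$, the last step of Algorithm \ref{alg:ptc} scales each rate by a factor of at least $1-\gamma(1+\sqrt{2H})$. Also $\lambda_i+\bar\eta_i-2\gamma\le r_i(\bar{\bm x})\le2A$. By the last condition on $\gamma$, it follows that $r_i(\bm x)\ge\lambda_i+\bar\eta_i-\eta_0/10$. Jensen's inequality gives $\theta/\bar\eta_i\le\bar w_i+A$, and hence $0.9\bar\eta_i\ge\eta_0$. Therefore
\[
r_i(\bm x)-\lambda_i\ge0.9\bar\eta_i\ge\eta_0 .
\]

{\em Surpluses.} As $\bm x$ is feasible and $\bm r(\bm x)\ge\lam$, we have $\ip{\bm e}{\bm f(\bar{\bm x})}\ge\ip{\bm e}{\bm f(\bm x)}\ge h^\star(\lam)$. Insert this into \eqref{eq:ldp} with $\epsilon'=\epsilon$. Since $S\theta=2B_0/3$ and $\gamma\Gamma\le B_0/6$, we get $0.9\bar w\le U$. Thus
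\[
\sum_i\frac{A^2}{4(r_i(\bm x)-\lambda_i)}\le\frac56\sum_i\frac{\theta}{\bar\eta_i}\le\frac56(\bar w+SA)\le U+SA.
\]

{\em Cost.} With $\epsilon'=0$, \eqref{eq:ldp} gives
\[
V\ip{\bm e}{\bm f(\bm x)}\le Vh^\star(\lam)+\tfrac23B_0+\gamma(\Gamma+\bar w)\le Vh^\star(\lam)+\tfrac56B_0 .
\]
This proves \eqref{eq:good}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We show that one can take $t^\star=t_{k_0+1}N^{\mathcal O(1)}$. This suffices because $t_{k_0+1}\le L2^{b(k_0+1)}$. We use repeatedly that $L_{k-1}\le t_k\le L_k$ for $k\ge2$.

\subsection{Estimation Errors}

Call a slot {\em good} if its plan satisfies \eqref{eq:good}. For $k\ge k_0$ we have $t_k\ge16^{k-1}$, so $4^k\le4\sqrt{t_k}$. By Lemma \ref{lem:plan} and Hoeffding's inequality, the slots of phase $k+1$ fail to be good with probability at most
\[
2S\exp(-2t_k4^{-k}/A^2)\le2S\exp\big(-\sqrt{t_k}/(2A^2)\big).
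\]
A slot $u$ in phase $k+1$ satisfies $u<t_{k+2}\le2^{3b}t_k$. Hence, for an absolute constant $\kappa>0$,
\begin{equation}\label{eq:bad}
\Pr\{\text{slot $u$ is not good}\}\le2S\exp(-\kappa\sqrt u/A^2),\qquad u\ge t_{k_0+1}.
\end{equation}

\subsection{Operational Cost}

Charge each packet the cost of its tree when it is released. In $u$ slots of a phase, tree $T$ receives at most $ux_T+3$ packets, so the charge is at most $u\ip{\bm e}{\bm f(\bm x)}+3mS\|\bm e\|_1$. At most $1+\log_2t$ phases begin before slot $t$. Every plan costs at most $\ip{\bm e}{\bm C}$ per slot. By \eqref{eq:bad}, the expected number of slots that are not good is at most $t_{k_0+1}+\mathcal O(SA^4)$. Thus
\[
\sum_{\tau<t}\E{h(\tau)}\le t\Big(h^\star(\lam)+\frac{5B_0}{6V}\Big)+N^{\mathcal O(1)}(t_{k_0+1}+\log t).
\]
For $t\ge t_{k_0+1}N^{\mathcal O(1)}$, the last term is at most $tB_0/(6V)$. This proves \eqref{eq:cost}.

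\subsection{Queue Backlog}

Over any interval, the admission rule permits at least $\sum_\tau r_i(\tau)-1$ releases. The Lindley recursion gives
\[
Y_i(t)\le A+1+Z_i,\qquad Z_i=\max_{0\le u\le t}\sum_{\tau=u}^{t-1}\big(a_i(\tau)-r_i(\tau)\big).
\]
Let $t$ lie in phase $k\ge3$, so that $L_{k-1}\ge2^{-2b}t$. Put $u_0=\lfloor\eta_0L_{k-1}/(2A)\rfloor$, and note that $u_0<t_k$. Let $\mathcal A$ be the event that all slots in $[u_0,t]$ are good and that
\[
\sum_{\tau=u}^{t_k-1}(a_i(\tau)-\lambda_i)\le\eta_0L_{k-1}/2\qquad\text{for all $i$ and all }u<t_k.
\]
For $t\ge t_{k_0+1}N^{\mathcal O(1)}$ we have $u_0\ge t_{k_0+1}$. Then \eqref{eq:bad} and Hoeffding's inequality give
\[
\Pr\{\mathcal A^c\}\le2S(t+1)e^{-\kappa\sqrt{u_0}/A^2}+St\,e^{-\eta_0^2L_{k-1}^2/(2A^2t)}.
\]
Both exponents have magnitude at least $\sqrt t/N^{\mathcal O(1)}$. After enlarging the polynomial in $t^\star$, we have $SAt\Pr\{\mathcal A^c\}\le1$. Since $Z_i\le At$, the event $\mathcal A^c$ contributes at most 1 to $\sum_i\E{Z_i}$.

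On $\mathcal A$, the plans of phases $k-1$ and $k$ satisfy \eqref{eq:good}, since slots $t_k-1$ and $t$ are good. For $u\le t_{k-1}$ we then have
\[
\sum_{\tau=u}^{t_k-1}\big(a_i(\tau)-r_i(\tau)\big)\le\frac{\eta_0L_{k-1}}2+Au_0-\eta_0L_{k-1}\le0.
\]
Such a starting point $u$ gives no larger a sum in $Z_i$ than $u=t_k$ does. Hence $Z_i\le Z_i'+Z_i''$ on $\mathcal A$. Here $Z_i'$ is the largest sum of $a_i-r_i$ over a final segment of phase $k-1$, and $Z_i''$ is the largest such sum over a final segment of $[t_k,t-1]$. Empty segments are allowed.

Kingman's bound \cite{king} states that a random walk started at zero, with i.i.d.\ steps of mean $-\mu<0$ and variance $\sigma^2$, has expected maximum at most $\sigma^2/(2\mu)$. The plan of a phase is independent of the arrivals during that phase, and $\operatorname{Var}a_i(t)\le A^2/4$. Condition on a plan of phase $k-1$ that satisfies \eqref{eq:good}. The conditional expectation of $\sum_iZ_i'$ is then at most
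\[
\sum_i\frac{A^2}{8(r_i-\lambda_i)}\le\frac{U+SA}2.
\]
The same holds for $\sum_iZ_i''$, conditioned on the plan of phase $k$. As these variables are nonnegative,
\[
\sum_i\E{Y_i(t)}\le S(A+1)+(U+SA)+1\le U+4SA.
\]
Adding the bound of Lemma \ref{lem:buf} proves \eqref{eq:backlog}.

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:gdcnc}}

We may assume that GDCNC is stable. Let $p_{ij}(t)$ be the positive part of the largest weight \eqref{eq:weight} on link $(i,j)$, and let $h(t)$ be the cost of the scheduled transmissions. In one slot, the scheduled outflows of all queues sum to at most $\|\bm C\|_1$, and the inflows sum to at most $2\|\bm C\|_1+SA$. Squaring the queue recursions therefore gives
\[
\tfrac12\|\bm Q(t+1)\|_2^2-\tfrac12\|\bm Q(t)\|_2^2+Vh(t)\le B_1+\sum_ia_i(t)Q_i^{(\one)}(t)-\ip{\bm C}{\bm p(t)}.
\]
Let bars denote expected averages over the first $t$ slots. Arrivals are independent of the current queues, so telescoping and \eqref{eq:nec} yield
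\[
\sum_i\lambda_i\bar Q_i^{(\one)}\ge Vh^\star(\lam)+\ip{\bm C}{\bar{\bm p}}-B_1-o(1)\ge\sum_Tx_T\big(Ve(T)+\bar p(T)\big)-B_1-o(1),
\]
where $\bm x$ is an optimal packing for $\lam$. The rates of the trees of source $i$ sum to $\lambda_i$. Hence some tree $T$, with root $i$, satisfies
\[
\bar Q_i^{(\one)}\ge Ve(T)+\bar p(T)-B_1/\|\lam\|_1-o(1).
\]
Choose a link $(i,j)\in T$. The tree has at least $D-1$ other links. By the definition of $p_{ij}$, every $s\ne\bm0$ satisfies
\[
\bar Q_i^{(\one-s)}+\bar Q_j^{(s)}\ge\bar Q_i^{(\one)}-Ve_{ij}-\bar p_{ij}\ge(D-1)e_{\min}V-B_1/\|\lam\|_1-o(1).
\]
Fix a destination $d$, taking $d=j$ if $j\in\mathcal D$. Sum this inequality over the $2^{D-1}$ statuses $s$ that contain $d$. No queue is counted twice, and letting $t\to\infty$ proves the theorem.

\subsection{Proof of Theorem \ref{thm:fixed}}

Let $J=D-3$. The destinations are $d_0,d_1,\dots,d_J,o_1,o_2$, and they have no outgoing links. The rest of the network is as follows.
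\begin{itemize}
\item The {\em main source} is $v_3$. There are three {\em trunk} links $(v_3,u)$, $(u,v_1)$, $(u,v_2)$, and further links $(v_1,o_1)$, $(v_2,o_2)$, $(v_3,d_0)$.
\item For each $c\in\{1,2,3\}$ and $1\le l\le J$, {\em gate} $(c,l)$ is a link between two new nodes. Its tail has links from $v_c$ and from a new source $b_{cl}$. Its head has links to $d_l$ and $d_0$.
\item Every $b_{cl}$ has a link to a common hub, which has links to all destinations except $d_0$.
\end{itemize}
Trunk links and gates have capacity 1. All other links have capacity $3D$.

Fix a coloring $\chi:\{1,\dots,J\}\to\{1,2,3\}$, and call gate $(c,l)$ {\em blocked} if $c\ne\chi(l)$. Let $\lam^\chi$ give rate 1 to the main source and to the sources of the $2J$ blocked gates, and rate 0 to the others. Then $\lam^\chi\in\Lambda$: the main source uses the unblocked gates, and each other active source uses its own gate and the hub.

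Consider a policy that stabilizes $(1-\alpha)\lam^\chi$ using only $\Omega'$. Rates below are long-run expected rates. Packets from $b_{cl}$ can reach $d_0$ only through their own gate, so main packets cross blocked gates at a total rate of at most $2J\alpha$. Main packets that make more than $4\alpha J$ such crossings therefore have rate at most $1/2$. Every finished main packet crosses all three trunk links, in order to reach $o_1$ and $o_2$. Those that cross some trunk link twice therefore have rate at most $3\alpha$. Since $1/2+3\alpha<1-\alpha$, with positive probability some finished main packet belongs to neither class.

For that packet, set $\chi'(l)=c$ if the copy for $d_l$ arrives through gate $(c,l)$. Then $\chi'$ differs from $\chi$ in at most $4\alpha J$ places. The packet enters $u$ once and leaves in exactly two transmissions. Let $(q,s)\in\Omega'$ be the choice used in the first of them. Restricted to $d_1,\dots,d_J$, the statuses $s$ and $q-s$ are the color classes 1 and 2 of $\chi'$, in some order. Thus $(q,s)$ determines $\chi'$ up to two possibilities, and it accounts for at most
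\[
2\sum_{j\le4\alpha J}\binom Jj2^j\le2\cdot2^{(H_2(4\alpha)+4\alpha)J}
\]
colorings $\chi$. All $3^J$ colorings must be accounted for, which proves the bound.

\subsection{Proof of Proposition \ref{prop:hard}}

Take a feasible set cover instance with optimum $\nu$. Join one source to a node for each set by a link of cost 1. Join each set to its elements, which are the destinations, by links of cost 0. Let all capacities be 2, let one packet arrive in every slot, and take $A=\epsilon=1$ and $V=2$. Then $h^\star(\lam)=\nu$ and $B_0/V=1/4$, and $N$ is polynomial in the instance size.

The sets visited by a finished packet form a cover. Let $\phi$ be the probability that no packet finished before slot $t$ used a minimum cover. For $t\ge t^\star$, the expected number of unfinished packets is at most $U+P$, by \eqref{eq:backlog}. The expected total cost is therefore at least $(\nu+\phi)t-(\nu+1)(U+P)$. Comparing with \eqref{eq:cost} gives $\phi\le1/3$ once $t$ exceeds a polynomial in $N$. Simulating the policy and returning the smallest cover seen solves set cover in polynomial time with probability at least $2/3$.

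\section{Proof of Theorem \ref{thm:bal}}\label{app:bal}

The fast search works as follows. The nodes run Bellman-Ford toward each destination, breaking ties by hop count, and the destinations flood their distances to one another. The source computes a minimum arborescence \cite{ed67} and floods it. The nodes mark the corresponding shortest paths, build a breadth-first tree from the source in the marked links, and repeatedly remove leaves outside $\mathcal D$. The result is a routing tree of weight at most $M_i(\bm c)$, and the source sums its weight. With $W=1$, this takes $n^{\mathcal O(1)}$ slots and stored numbers. It follows that the exact search also returns a tree of weight at most $M_i(\bm c)$.

We use two classical theorems on directed multigraphs.
\begin{itemize}
\item {\em Splitting off} \cite{frank,jackson}. Suppose that every node has equal in- and out-degree. The arcs entering any node $v$ can be paired with the arcs leaving it so that replacing each pair $(u,v),(v,u')$ by $(u,u')$ preserves the maximum number of arc-disjoint paths between every ordered pair of other nodes.
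\item {\em Arborescence packing} \cite{ed73}. If there are $K$ arc-disjoint paths from a root to each other node, there are $K$ arc-disjoint spanning arborescences with that root.
\end{itemize}
The following consequence is a weighted form of the packing result in \cite{bfj}.

\begin{lemma}\label{lem:bal}
If $\bm g$ is balanced and $\bm g\ge\bm f(\bm x)$, then $\sum_ir_i(\bm x)M_i(\bm c)\le\ip{\bm c}{\bm g}$ for all $\bm c\ge\bm0$.
\end{lemma}
\begin{IEEEproof}
The admissible pairs $(\bm x,\bm g)$ form a rational polyhedral cone, and the claim is linear in them. We may therefore assume that they are integral. Take $g_\ell$ parallel arcs for each link $\ell$. Add a root $o$, with $r_i(\bm x)$ arcs to and from each source $i$. Every node now has equal in- and out-degree, and the packing gives $K=\sum_ir_i(\bm x)$ arc-disjoint paths from $o$ to each destination.

Split off all nodes outside $\{o\}\cup\mathcal D$, discarding loops. The remaining arcs represent arc-disjoint walks that do not have $o$ as an interior node. They contain $K$ arc-disjoint spanning arborescences rooted at $o$. At most $K$ arcs leave $o$, so each arborescence uses exactly one, and exactly $r_i(\bm x)$ of them begin with an arc $(o,i)$. After that arc is removed, the walks of such an arborescence have total weight at least $M_i(\bm c)$. All the walks together have weight at most $\ip{\bm c}{\bm g}$.
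\end{IEEEproof}

Part (i) follows from Appendices \ref{app:plan} and \ref{app:main}, with $k_0$ replaced by $\max\{k_0,D\}$.

For a balanced network and $\lam\in\Lambda$, let $\hat h(\lam)$ be the minimum of $\ip{\bm e}{\bm g}$ over packings $\bm x$ and balanced vectors $\bm g$ with $\bm r(\bm x)=\lam$ and $\bm f(\bm x)\le\bm g\le\bm C$. The choice $\bm g=\bm C$ shows that $\hat h(\lam)\le\ip{\bm e}{\bm C}$. By Lemma \ref{lem:bal}, either search gives
\[
\sum_i(\lambda_i+\epsilon')w_i\le V\hat h(\lam+\epsilon'\one)+\ip{\bm p}{\bm C}+\gamma\|\bm C\|_1
\]
in every phase $k\ge k_0$. This replaces \eqref{eq:key}, the only place where the optimality of $T_i$ was used. Lemma \ref{lem:plan} thus holds with the original $k_0$, with $\hat h(\lam)$ in the cost bound, and with $\hat U=(B_0+V\ip{\bm e}{\bm C})/\epsilon$ in place of $U$.

Since $L=n^b$, Appendix \ref{app:main} gives a time $N^{\mathcal O(1)}$ after which the expected backlog is at most $\hat U+P$ and the average cost is at most $\hat h(\lam)+B_0/V$. Before that time, the backlog is at most $SAt+P$. This proves (ii).

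For a symmetric network, let $\bm f$ be the load of an optimal packing and put $g_{ij}=\max\{f_{ij},f_{ji}\}$. This vector is balanced, lies between $\bm f$ and $\bm C$, and costs at most $2h^\star(\lam)$. Hence $\hat h(\lam)\le2h^\star(\lam)$, which proves (iii).

\end{document}
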